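# Sharing Current Samples Can Remove the Sampling Limit of Feedback in Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based controllers for the indirect influence problem assume that nodes with the same unknown dynamics benefit from sharing data. This paper shows that, under sampled-data control with a zero-order hold, the benefit can be unlimited and is destroyed by one sample of latency. If shared data arrive one sample late, no deterministic controller keeps a team of any size bounded for all Lipschitz dynamics once the Lipschitz constant times the sampling period reaches 80. If current samples are shared, two uncoupled scalar nodes can track every bounded command sequence at every sampling period. The same holds for vector-valued nodes with unstructured homogeneous Lipschitz coupling on any bounded-degree graph in which each degree occurs sufficiently often, provided that the sampled dynamics are uniformly invertible in the input. In both cases the ultimate tracking error equals the best worst-case error attainable with a known model. A sufficiently large team can then regulate a target whose total repulsion gain is bounded below and small enough. The results establish possibility; the transients and team sizes in the construction are very large.

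## I. Introduction

Teams of robots or software agents are often asked to move something that they cannot actuate, such as an animal, an intruder, or an opinion. In this indirect influence problem, an outer loop decides where the influencing nodes should be. An inner loop takes them there in spite of their own uncertain dynamics.

Existing designs include implicit control [2] and switched adaptive control [3]. Building on Lyapunov-based graph neural networks [4], Gardenswartz, Fallin, Nino, and Dixon [1] let a homogeneous team learn online by exchanging weights and current features over a graph. Their motivation is that individual learning wastes knowledge that the team could share. Their analysis does not compare the team with nodes acting alone, and in continuous time high gain already dominates Lipschitz uncertainty. Message passing, however, runs at a finite rate. This raises a basic question: at a given sampling rate, can a team that learns together control dynamics that no individual learner can?

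The limits of individual learning are well studied. Xie and Guo [5] showed that discrete-time feedback can handle an unknown scalar nonlinearity exactly when its Lipschitz constant is below $3/2+\sqrt2$. A vector-valued counterpart appears in [6]. Li and Shi [7] studied discrete-time networks of identical nodes and obtained the same constant, scaled by a norm of the adjacency matrix. For sampled continuous-time systems whose drift has a linear growth bound, Xue and Guo [8] proved that stabilization is impossible once the slope times the sampling period exceeds a universal constant; see also [9], [10]. Unknown linear networks with communication delay are treated in [11]. To our knowledge, none of this work shows that collaboration can remove such a limit.

This work answers the question for globally Lipschitz homogeneous dynamics. Let $L$ be the Lipschitz constant multiplied by the sampling period.

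1. If current samples are shared, bounded commands can be tracked for **every** $L$, with the optimal worst-case ultimate error (Theorem 1). Two nodes suffice for scalar uncoupled dynamics. General coupled dynamics require a uniform invertibility condition and a bounded-degree graph with sufficiently many nodes of each degree.
2. Under bounds on the target's interaction gain, a sufficiently large team then solves the indirect influence problem (Theorem 2).
3. If everything is shared one sample late, no deterministic inner loop works for $L\ge80$, whatever the team and graph (Theorem 3). Exchanging models trained on past data therefore cannot replace exchanging current measurements.

The mechanism is that a node placed slightly ahead of an identical node, along their direction of motion, stays ahead by the same small amount of time. One simultaneous sample of the pair then reveals their velocity, so they can stop in territory that nobody has visited. On a coupled network, distant isomorphic neighborhoods play the part of identical nodes.

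Several ingredients are borrowed. That a flow transports its own vector field is classical. Control with consistent models and finitely many mistakes follows [12], and the weighted estimate in Lemma 1 is a Combes–Thomas argument [13]. Theorem 3 adapts the stagewise adversary of [8] to Lipschitz dynamics and arbitrary teams.

## II. Preliminaries

### A. Notation

The Euclidean norm on $\mathbb R^n$ is $|\cdot|$. For a collection $y=(y_i)$ of vectors and positive weights $\omega=(\omega_i)$, let
$$\|y\|\triangleq\max_i|y_i|,\qquad \|y\|_\omega\triangleq\max_i|y_i|/\omega_i .$$
Time is measured in sampling periods, so samples are taken at $k=0,1,2,\dots$

### B. Graphs

Let $G=(V,E)$ be a connected undirected graph with $N$ nodes and degrees at most $d$. The neighborhood of node $i$ is $\mathcal N_i$, and $\operatorname{dist}$ denotes graph distance. A weight $\omega$ is *$\beta$-slow* if $\omega_i\le e^\beta\omega_j$ whenever $i$ and $j$ are adjacent.

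## III. Problem Formulation

### A. System Dynamics

Influencing node $i$ has state $y_i\in\mathbb R^n$ and dynamics
$$\dot y_i=f(Q_i)+u_i+w_i,\qquad Q_i\triangleq\big(y_i,(y_j)_{j\in\mathcal N_i}\big).\tag{1}$$
The input is constant on each interval $[k,k+1)$, and the measurable disturbance satisfies $\|w(t)\|\le\bar w$. The unknown $f$ is homogeneous: it consists of one function for each degree that occurs in $G$, symmetric in the neighbors' states.

Write $F(y)\triangleq(f(Q_i))_{i\in V}$. Let $\Psi_F(y,u)$ be the state reached from $y$ after one period with constant input $u$ and $w=0$.

**Assumption 1.** For known $L,c>0$, $|f(Q)-f(Q')|\le L\|Q-Q'\|$ and $|f(0)|\le c$.

**Assumption 2.** For a known $\mu\in(0,1]$, $\|\Psi_F(y,u)-\Psi_F(y,u')\|\ge\mu\|u-u'\|$ for all $y,u,u'$.

Let $\mathcal F$ be the class of homogeneous fields satisfying both assumptions. Its elements are called *models*, and it contains the zero field. By invariance of domain, $\Psi_F(y,\cdot)$ has open image, and by Assumption 2 the image is closed. The map is therefore a bijection. Its inverse is denoted by $U_F(y,\cdot)$, and $U_F(y,y)=-F(y)$.

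The *scalar case* is $n=1$ and $f(Q_i)=f(y_i)$, with any bounded coupling included in $w$. In this case all models are taken to be of the same form.

**Remark 1.** Assumption 2 is a nonlinear form of non-pathological sampling [14]. Some such condition is needed even for known $f$. If $f(Q_i)=Ay_i$ and $A\in\mathbb R^{2\times2}$ has eigenvalues $\pm2\pi\sqrt{-1}$, then $\Psi_F(y,u)=y$ for all $u$.

The assumption does not force $L$ to be small. In the scalar case it is automatic. The difference of two solutions satisfies $\dot\xi_i=\lambda_i(t)\xi_i+u_i-u_i'$ with $|\lambda_i|\le L$, so $\mu=(1-e^{-L})/L$ works.

It also holds for strongly coupled unstable fields. Take $n=1$ and $f(Q_i)=\phi(y_i)+\psi(Q_i)$, where $\phi$ has slopes in $[a,2a]$ and $\psi$ is $a/3$-Lipschitz. In reversed time, the linear equation for $\xi$ is contractive, and its forced response is at most $3\|u-u'\|/(2a)$. The coupling thus cancels at most half of the largest input component, which gives $\mu=(1-e^{-2a})/(4a)$.

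The target has state $x_0\in\mathbb R^n$ and, as in [1], dynamics
$$\dot x_0=h(x_0)+\sum_{i\in V}g(x_0,y_i)(x_0-y_i),\tag{2}$$
with unknown continuous $h$ and scalar $g$. Its desired trajectory $x_d$ is of class $\mathcal C^1$, and $e\triangleq x_0-x_d$.

**Assumption 3.** For known constants, $|h|\le\bar h$, $|x_d|\le\bar x$, $|\dot x_d|\le\bar v$, and $0<\underline g\le Ng\le\bar g$.

Only an upper bound on $|g|$ is assumed in [1]. That does not suffice, since it admits $g\equiv0$.

### B. Control Objective

At time $k$ the nodes receive a command $r_k\in\mathbb R^{nN}$ with $\|r_k\|\le\bar r$. The inner-loop objective is to keep all signals bounded and make $y(k+1)-r_k$ small. The outer-loop objective is to make $e$ small.

Control laws are deterministic. They may use $G$, the commands received, and all the stated bounds. Two information patterns are compared.

- A *synchronous law* computes $u(k)$ from $y(0),\dots,y(k)$. It can be implemented with $\operatorname{diam}(G)$ rounds of message passing per sample.
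- A *delayed law* computes $u_i(k)$ from $y_i(0),\dots,y_i(k)$ and the complete trajectories of all nodes on $[0,k-1]$.

Delayed laws include individual learning and any exchange of weights that takes one period to arrive.

## IV. Control Synthesis

### A. Locality of the Sampled Dynamics

Define
$$\kappa\triangleq\frac{e^L-1}{L},\qquad C\triangleq\frac{2e^{3L}}{\mu},\qquad\rho\triangleq\frac1{3C^2}.$$
By Grönwall's inequality, a disturbance bounded by $\nu$ moves the state by at most $\kappa\nu\le C\nu$ within one period.

**Lemma 1.** There is $\alpha\in(0,1]$, depending only on $L,\mu,d$, such that the following hold for all $F\in\mathcal F$ and all $\alpha$-slow $\omega$. Solutions of $\dot y=F(y)+v(t)$ and $\dot y'=F(y')+v'(t)$ satisfy
$$\sup_{[0,1]}\|y-y'\|_\omega\le C\Big(\|y(0)-y'(0)\|_\omega+\sup_{[0,1]}\|v-v'\|_\omega\Big).\tag{3}$$
Moreover,
$$\|U_F(y,z)-U_F(y',z')\|_\omega\le C\big(\|y-y'\|_\omega+\|z-z'\|_\omega\big).\tag{4}$$

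*Proof.* If $\omega$ is $\beta$-slow, then $F$ is $Le^\beta$-Lipschitz in $\|\cdot\|_\omega$. Hence (3) holds with the constant $\exp(Le^\beta)$, which is at most $e^{3L}$ for $\beta\le1$.

Let $B$ be the derivative of $\Psi_F(y,\cdot)$ at a point where it exists. Then $\|Bv\|\ge\mu\|v\|$. Applying the first paragraph to the weight $(2d)^{-\operatorname{dist}(\cdot,j)}$ bounds the blocks of $B$:
$$|B_{ij}|\le e^{2dL}(2d)^{-\operatorname{dist}(i,j)}.$$
At most $d^s$ nodes lie at distance $s$ from $i$. So for $\alpha$-slow $\omega$, the matrix with blocks $B_{ij}\omega_j/\omega_i$ differs from $B$, in induced norm, by at most
$$e^{2dL}\sum_{s\ge1}2^{-s}(e^{\alpha s}-1).$$
Choose $\alpha$ so that this is at most $\mu/2$. Then $\|Bv\|_\omega\ge\frac\mu2\|v\|_\omega$.

Since $\Psi_F(y,\cdot)$ is bi-Lipschitz, Rademacher's theorem shows that the derivative of $U_F(y,\cdot)$ has $\omega$-norm at most $2/\mu$ almost everywhere. Thus $U_F(y,\cdot)$ is $2/\mu$-Lipschitz in $\|\cdot\|_\omega$. Finally, $\Psi_F(y,U_F(y',z'))$ is within $e^{3L}\|y-y'\|_\omega$ of $z'$, which gives (4). ∎

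### B. Control with Consistent Models

A *copy* of the network at disturbance level $\nu$ is a solution of
$$\dot Y=F(Y)+u+W,\qquad\|W\|\le\nu .$$
To *aim at* $z$ with a model $\hat F$ is to apply $U_{\hat F}(Y(k),z)$ for one period. The *miss* is $\|Y(k+1)-z\|$.

A model is *consistent* with a recorded transition $(y,u,y^+)$ of a copy if $\|\Psi_{\hat F}(y,u)-y^+\|\le\kappa\nu$. The true field is always consistent. Let $\Delta_S(F,\hat F)\triangleq\sup_{\|y\|\le S}\|F(y)-\hat F(y)\|$.

**Lemma 2.**

(a) If $\|Y(k)\|,\|z\|\le\rho$, the miss is at most $C(\Delta_1(F,\hat F)+\nu)$.

(b) If $\hat F$ is consistent with a recorded transition $(y,u,y^+)$, the miss is at most
$$2C^2\big(\|Y(k)-y\|+\|z-y^+\|\big)+3C^3\nu .$$

(c) Let $c\le1$ and $\theta>0$. Consider a sequence of aimed steps whose starting points and aims have norm at most $S$. Suppose each model is consistent with all earlier steps of the sequence. Then at most $M(S,\theta)$ misses exceed $\kappa\nu+\theta$, where $M$ depends otherwise only on $n,d,L,\mu$.

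*Proof.* If the starting point and the aim have norm at most $S$, then (4) gives $\|U_{\hat F}(Y(k),z)+\hat F(0)\|\le2CS$. Compare with the constant solution $0$ in (3). The trajectory predicted by $\hat F$ then stays in the ball of radius $3C^2S$.

(a) The predicted trajectory stays in the unit ball. It therefore solves the true equation with an input error of at most $\Delta_1(F,\hat F)$. Apply (3).

(b) Put $\ell=\|Y(k)-y\|+\|z-y^+\|$. Both $F$ and $\hat F$ are consistent with the transition. By (4), both $U_F(Y(k),z)$ and $U_{\hat F}(Y(k),z)$ are within $C(\ell+C\nu)$ of $u$. Apply (3).

(c) Suppose the miss at step $k$ exceeds $\kappa\nu+\theta$. The model $\hat F_k$ and any later model $\hat F_l$ then predict outcomes for step $k$ that differ by more than $\theta$. By (3), $\Delta_{3C^2S}(\hat F_k,\hat F_l)>\theta/C$. The models used at such steps thus form a $\theta/C$-separated set. Each consists of at most $d+1$ bounded $L$-Lipschitz functions on balls of dimension at most $n(d+1)$. The Arzelà–Ascoli theorem bounds the size of such a set independently of $G$. ∎

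### C. The Twin Probe

Consider two copies $Y,Y'$ that start near a point $P$, and an input $b$ that nearly holds them there. Their *holding error* is
$$\mathcal E\triangleq\|Y(0)-P\|+\|Y'(0)-P\|+\|F(P)+b\| .$$
Given $\epsilon\in(0,1]$ and a vector $v$, let $s_k\triangleq(Y'(k)-Y(k))/\epsilon$. The *twin probe* takes two periods.

1. On $[0,1)$, apply $b$ to $Y$ and $b+\epsilon v$ to $Y'$.
2. On $[1,2)$, apply $b+s_1$ to both.

It returns $P^+\triangleq Y(2)$ and $b^+\triangleq b+s_1-s_2$. It uses no model.

To describe where the probe lands, define
$$\Theta(v)\triangleq\Psi_F(P,v-F(P))-P,\qquad\Gamma(v)\triangleq\Theta\big(\Theta(\epsilon v)/\epsilon\big).$$
Then $\Gamma$ is a bijection with $\Gamma(0)=0$ and
$$\mu^2\|v-v'\|\le\|\Gamma(v)-\Gamma(v')\|\le C^2\|v-v'\| .$$

**Lemma 3.** There is $C_1\ge1$, depending only on $L$ and $\mu$, such that
$$\|P^+-P-\Gamma(v)\|\le C_1(\mathcal E+\nu)/\epsilon,\tag{5}$$
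$$\mathcal E^+\triangleq\|Y'(2)-P^+\|+\|F(P^+)+b^+\|\le C_1\big(\mathcal E+\epsilon\|v\|+\nu/\epsilon\big).\tag{6}$$

*Proof.* All implied constants depend only on $L$ and $\mu$. By (3),
$$Y(1)=P+O(\mathcal E+\nu),\qquad Y'(1)=P+\Theta(\epsilon v)+O(\mathcal E+\nu).$$
Hence $s_1=\Theta(\epsilon v)/\epsilon+O((\mathcal E+\nu)/\epsilon)$. Also $Y(2)=P+\Theta(s_1)+O(\mathcal E+\nu)$, and (5) follows.

Put $H=\mathcal E+\nu+\epsilon\|v\|$. Then $\epsilon s_1=O(H)$. Since the copies receive the same input in the second period, $\epsilon s_2=O(H)$ as well.

Let $Z$ solve $\dot Z=F(Z)+b+s_1$ on $[1,3]$ with $Z(1)=Y(1)$. Then $\dot Z(1)=s_1+O(H)$. As $\|\ddot Z\|\le L\|\dot Z\|$ almost everywhere, both $\dot Z$ and $\ddot Z$ are $O(H/\epsilon)$. Therefore
$$Z(t+\epsilon)=Z(t)+\epsilon\dot Z(t)+O(\epsilon H),\qquad t=1,2.\tag{7}$$
For $t=1$, this says that $Z(1+\epsilon)=Y'(1)+O(\epsilon H)$. The function $Z(\cdot+\epsilon)$ solves the same autonomous equation as $Z$, so (3) gives
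$$Y'(2)=Z(2+\epsilon)+O(\epsilon H+\nu),\qquad Y(2)=Z(2)+O(\nu).$$
Subtract and use (7) with $t=2$:
$$s_2=\dot Z(2)+O(H+\nu/\epsilon)=F(P^+)+b+s_1+O(H+\nu/\epsilon).$$
Together with $\epsilon s_2=O(H)$, this proves (6). ∎

The step can be of order one while the new holding error (6) is arbitrarily small. The pair can therefore wait at $P^+$ for any prescribed finite time, provided that $\epsilon$, $\mathcal E$, and $\nu/\epsilon$ are small enough.

### D. The Learning Phase

**Proposition 1.** For every $\gamma\in(0,1]$ there are integers $T,N_0$ and constants $K\ge1$, $\nu_0\in(0,\gamma]$, depending only on $\gamma,n,d,L,\mu$, with the following property. Suppose that every degree occurring in $G$ occurs at least $N_0$ times, and that $\|y(0)\|,c,\bar w\le\nu_0$. Then a synchronous law on $[0,T]$ produces a model $F_0$ such that

(a) $\Delta_1(F,F_0)\le\gamma$ and $\|y(T)\|\le\gamma$;

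(b) $\|y(t)\|,\|u(t)\|\le K$ on $[0,T]$;

(c) all but at most $N_0$ nodes satisfy $|y_i(t)|\le\gamma e^{-T}$ on $[0,T]$.

In the scalar case the same conclusions hold on every graph with $N\ge2$. The constants then depend only on $\gamma$ and $L$, and there are two exceptional nodes in (c).

*Proof in the scalar case.* Two nodes serve as copies of the one-node system, and the others apply zero input. Set
$$\theta=\frac{\gamma}{8C^2\max\{1,L\}},\quad J=\Big\lceil\frac{16}{\mu^2\theta}\Big\rceil,\quad\beta=\frac{\mu^2\theta}{2C_1},\quad T=2J .$$
For a small $\epsilon>0$, let $\epsilon_j=\epsilon(4C_1/\beta)^j$ and $\nu=\nu_0=\epsilon^2$. Require $4\epsilon\le\beta$ and $\epsilon_J\le\gamma/4$.

Starting from $P_0=b_0=0$, the pair performs $J$ consecutive probes. Probe $j=0,\dots,J-1$ uses $\epsilon_j$ and $v=\pm\theta$, and returns $(P_{j+1},b_{j+1})$.

The holding errors satisfy $\mathcal E_j+\nu\le\beta\epsilon_j$. This holds for $j=0$ because $\mathcal E_0\le3\epsilon^2$. It propagates because (6) gives
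$$\mathcal E_{j+1}+\nu\le4C_1\epsilon_j=\beta\epsilon_{j+1}.$$

The map $\Gamma$ is increasing. By (5), each displacement $P_{j+1}-P_j$ therefore has the sign of $v$ and a length between $\mu^2\theta/2$ and $2C^2\theta$. Choose the signs to walk right until the pair passes $1$, then left until it passes $-1$, and thereafter always toward $0$. Within $J$ probes, every point of $[-1,1]$ is within $2C^2\theta$ of some $P_j$, and $|P_J|\le2C^2\theta\le\gamma/4$.

Let $F_0$ be any model with $|f_0(P_j)+b_j|\le\gamma/4$ for all $j$. The true field is one such model. Then
$$\Delta_1(F,F_0)\le\gamma/2+4LC^2\theta\le\gamma .$$
Both probing nodes end within $\gamma/2$ of $0$. The other nodes stay within $e^{LT}(1+2T)\epsilon^2$ of $0$, which is at most $\gamma e^{-T}$ for small $\epsilon$. All the probe inputs, and hence all the states, are bounded in terms of $\gamma$ and $L$.

*Proof in the general case.* Steps 1–3 give a procedure for $2J+1$ copies of the whole network. Step 4 realizes these copies inside the single network (1).

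Let $A\subset V$ contain one node of each degree. It will be specified in Step 4, and no constant depends on its choice. Set
$$\delta=\frac{\min\{\rho,\gamma\}}{21C^4},\quad\sigma=\frac{\delta}{2C},\quad\theta=\frac{\sigma}{4LC^2},\quad S=3C^4+2,\quad I=\lceil S/\delta\rceil .$$
Consider the set
$$\mathcal V=\{v:\ |v_i|\le3C^2e^{-\alpha\operatorname{dist}(i,A)}\text{ for all }i\}.$$
Components far from $A$ are smaller than $\theta$, and the number of remaining components is bounded independently of $G$. Hence $\mathcal V$ has a $\theta$-net $v^1,\dots,v^J\in\mathcal V$, with $J$ independent of $G$ and $A$. Put
$$T=3\big(J(I+1)+M(S,\delta/2)\big)+3 .$$
Finally, let $\nu=\epsilon^2$, where $\epsilon$ is small in terms of the constants already chosen. In Steps 1–3, the copies have disturbance level $\nu$, and their initial states and $c$ are at most $\nu$.

**Step 1: probing.** Form $J$ pairs of copies. Pair $j$ performs one probe with $P=b=0$ and $v=v^j$, obtains $(P^j,b^j)$, and then applies $b^j$ until time $T-1$. By Lemma 3, with $C_2=C_1(3C^2+4)$,
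$$\|P^j-\Gamma(v^j)\|\le C_2\epsilon,\qquad\mathcal E^+\le C_2\epsilon .$$
For small $\epsilon$, it follows that $\|P^j\|\le S-1$. Both members of the pair stay within $e^{LT}(1+T)(C_2\epsilon+\epsilon^2)\le\delta$ of $P^j$ on $[2,T-1]$.

Let $\mathcal F_0$ be the set of models with $\|\hat F(P^j)+b^j\|\le C_2\epsilon$ for all $j$. It contains $F$.

Let $z$ be supported on $A$ and its neighbors, with $\|z\|\le1$. Since $\Theta^{-1}(z)=U_F(0,z)-U_F(0,0)$, two applications of (4) with the weight $e^{-\alpha\operatorname{dist}(\cdot,A)}$ give $\Gamma^{-1}(z)\in\mathcal V$. So $z$ is within $C^2\theta+C_2\epsilon$ of some $P^j$. For $\hat F\in\mathcal F_0$ and small $\epsilon$,
$$\|F(z)-\hat F(z)\|\le2C_2\epsilon+2L(C^2\theta+C_2\epsilon)\le\sigma .$$
Every argument of $f$ of norm at most one occurs at a node of $A$ for some such $z$. Therefore
$$\Delta_1(F,\hat F)\le\sigma\qquad\text{for all }\hat F\in\mathcal F_0 .\tag{8}$$

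**Step 2: finding a way back.** The pairs may have landed outside the region where (8) is useful. The remaining copy, called the *scout*, finds inputs that return them.

The scout applies zero input on $[0,2)$, so for small $\epsilon$ it is within $\delta$ of $0$ at time $2$. From then on it aims with models in $\mathcal F_0$ that are consistent with all its earlier aimed steps. Take $\epsilon$ so small that $3C\nu\le\delta$ and $\kappa\nu\le\delta/2$. By (8) and Lemma 2(a), aiming at $0$ from the ball of radius $\rho$ has miss at most $\delta$.

A *round trip* to $z$ consists of aiming at $z$, then at $0$, then at $0$ again. It is *accurate* if all three misses are at most $\delta$. For each $j$, the scout treats the points $z_l=(l/I)P^j$, $l=0,\dots,I$, in order. It repeats the round trip to $z_l$ until one is accurate.

We claim that every round trip starts and ends within $\delta$ of $0$. For $l=0$ this follows from Lemma 2(a), and the trip is accurate. For $l\ge1$, apply Lemma 2(b) to the first two legs of the accurate trip to $z_{l-1}$, noting that $\|z_l-z_{l-1}\|\le\delta$.

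- The first miss is at most $2C^2(4\delta)+3C^3\nu\le9C^2\delta$.
- The second is at most $2C^2(9C^2+3)\delta+3C^3\nu\le21C^4\delta\le\rho$.
- The third is then at most $\delta$, by Lemma 2(a).

This proves the claim. It also shows that all starting points and aims have norm at most $S$. By Lemma 2(c), at most $M(S,\delta/2)$ round trips are inaccurate. The scout therefore finishes by time $T-1$. If it finishes early, it keeps aiming at $0$.

**Step 3: recall.** In the last period, every copy aims at $0$ with the scout's current model, which is returned as $F_0$. For pair $j$, apply Lemma 2(b) to the second leg of the accurate trip to $P^j$. The miss is at most $6C^2\delta+3C^3\nu\le\gamma$. Thus every copy ends within $\gamma$ of $0$, and $\Delta_1(F,F_0)\le\sigma\le\gamma$.

**Step 4: realizing the copies.** Let $D\ge1$ be an integer to be chosen, and put $\nu_0=e^{-\alpha D}$.

There are finitely many isomorphism types of rooted balls of radius $D$ with degrees at most $d$. Each node is within distance $2D$ of a bounded number of nodes. So if $N_0$ is large in terms of $d,D,J$, pigeonholing and greedy selection give $2J+1$ centers of each degree such that

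- all the balls of radius $D$ around the centers are disjoint, and
- balls whose centers have the same degree are isomorphic as rooted graphs.

Group the centers into sets $A_0=A,A_1,\dots,A_{2J}$, each containing one node of every degree. Let $B_p$ be the union of the balls around $A_p$. Let $\pi_p:B_0\to B_p$ be the bijection given by the isomorphisms. Increase $N_0$ so that it also bounds $\sum_p|B_p|$.

Define $Y^p_i=y_{\pi_p(i)}$ for $i\in B_0$, and $Y^p_i=0$ otherwise. Run Steps 1–3 on these signals. When the procedure prescribes the input $u^p$ for copy $p$, apply $u_{\pi_p(i)}=u^p_i$ for $i\in B_0$. Nodes outside all the $B_p$ apply zero input. To define the law for all data, use the zero field whenever a required set of models is empty, and perform Step 3 at time $T-1$ in any event.

It remains to show that each $Y^p$ is a copy at level $\nu$. Consider the $\alpha$-slow weights
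$$\omega_i=\max\{\nu_0,e^{-\alpha\operatorname{dist}(i,A)}\},\qquad\tilde\omega_i=\max\{\nu_0,e^{-\alpha\operatorname{dist}(i,\cup_pA_p)}\}.$$
Since $\tilde\omega_{\pi_p(i)}=\omega_i$ on $B_0$,
$$\|Y^p\|_\omega\le\|y\|_{\tilde\omega},\qquad\|u\|_{\tilde\omega}\le\max_p\|u^p\|_\omega .$$
The vectors $y(0)$, $w$, and $\hat F(0)$, for any model $\hat F$, have norm at most one in both weights.

Every prescribed input is one of $0$, $\epsilon v^j$, $s_1$, $s_1-s_2$, or $U_{\hat F}(Y^p(k),z)$. In the last case, $z$ is a sample of some $Y^q$ multiplied by a number in $[0,1]$. By (4),
$$\|u^p(k)\|_\omega\le C_3\Big(1+\max_{l\le k}\|y(l)\|_{\tilde\omega}\Big),$$
where $C_3$ depends on $\epsilon$ but not on $D$ or $G$. Iterating (3) over $T$ periods gives
$$\|y(t)\|_{\tilde\omega},\ \|u(t)\|_{\tilde\omega},\ \|u^p(t)\|_\omega\le K\quad\text{on }[0,T],\tag{9}$$
with $K\ge1$ independent of $D$ and $G$. This bound does not presuppose that the procedure succeeds.

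Let $W^p=\dot Y^p-F(Y^p)-u^p$. If $\operatorname{dist}(i,A)<D$, then $\pi_p$ maps the neighbors of $i$ onto those of $\pi_p(i)$. Homogeneity gives $W^p_i=w_{\pi_p(i)}$. At all other nodes $\omega_i=\nu_0$. Since $F$ is $3L$-Lipschitz in both weighted norms, (1) and (9) give
$$|W_i^p|\le(3+6LK+2K)\nu_0 .$$
Choose $D$ so large that this is at most $\nu$ and that $K\nu_0\le\gamma e^{-T}$. Steps 1–3 now apply. They give (a) on the sets $B_p$, while (9) gives (b), (c), and (a) at the remaining nodes. ∎

## V. Stability Analysis

### A. Command Tracking

**Theorem 1.** Let $L>0$ be arbitrary. Consider (1) in either of the following settings.

(i) The scalar case under Assumption 1, with $N\ge2$.

(ii) The general case under Assumptions 1 and 2, where every degree occurring in $G$ occurs at least $N_0(n,d,L,\mu)$ times.

There is a synchronous law such that, for every admissible $f$, disturbance, command sequence, and initial state,
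$$\sup_{t\ge0}\big(\|y(t)\|+\|u(t)\|\big)\le K'\big(\|y(0)\|+c+\bar w+\bar r\big),\tag{10}$$
$$\limsup_{k\to\infty}\|y(k+1)-r_k\|\le\frac{e^L-1}{L}\,\bar w .\tag{11}$$
The constant $K'$ depends only on $L$ in (i), and only on $n,d,L,\mu$ in (ii). The bound (11) cannot be improved uniformly over the class, even by a law that knows $f$.

For a $d$-regular graph, the condition on $G$ in (ii) is simply $N\ge N_0$.

*Proof.* Apply Proposition 1 with $\gamma=\rho/(6C)$. Divide all states, inputs, and commands by
$$R=(\|y(0)\|+c+\bar w)/\nu_0+2\bar r/\rho .$$
The rescaled field $F(R\,\cdot)/R$ has the same $L$ and $\mu$. In the new units, the hypotheses of Proposition 1 hold and $\bar r\le\rho/2$.

Run the learning phase. For $k\ge T$, aim at $r_k$ with any model $\hat F_k$ that satisfies $\Delta_1(\hat F_k,F_0)\le\gamma$ and is consistent, at level $\bar w$, with all transitions since time $T$. The true field qualifies, so such a model exists.

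Then $\Delta_1(F,\hat F_k)\le2\gamma$. If $\|y(k)\|\le\rho$, Lemma 2(a) gives
$$\|y(k+1)-r_k\|\le3C\gamma\le\rho/2.\tag{12}$$
By induction, $\|y(k)\|\le\rho$ for all $k\ge T$. Proposition 1(b), (3), and (4) now give (10). By Lemma 2(c), for each $\theta>0$ only finitely many misses exceed $\kappa\bar w+\theta$. This proves (11).

For optimality, take $f(Q_i)=Ly_i$. A disturbance held at $\pm\bar w$ in one coordinate shifts the next sample by $\pm\kappa\bar w$. Whatever input is chosen, one of the two signs gives a miss of at least $\kappa\bar w$. ∎

**Remark 2.** The use of finite differences does not require noiseless samples. If the samples have errors bounded by $\bar n$, add the piecewise linear interpolant of the errors to $y$. The sum satisfies (1) with disturbance bound $\bar w+(L+2)\bar n$, and Theorem 1 applies to it.

### B. Target Regulation

Let $\Lambda\ge1$ be such that every undisturbed solution with constant input satisfies
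$$\|y(t)-y(0)\|\le\Lambda\|y(1)-y(0)\|,\qquad t\in[0,1].$$
By (3) and Assumption 2, $\Lambda=C/\mu$ always works. In the scalar case solutions are monotone, so $\Lambda=1$ works for every $L$.

**Theorem 2.** Consider (1) and (2) under Assumption 3, with $\bar g\le1/(24\Lambda)$. There is $N_1$, depending only on $n,d,L,\mu,\Lambda,\underline g$, with the following property. Suppose that either setting of Theorem 1 holds, with $N_0$ replaced by $N_1$ in (ii) and with $N\ge N_1$ in (i). Then a synchronous law that also samples $x_0$ keeps all signals bounded, from every initial state, and achieves
$$\limsup_{t\to\infty}|e(t)|\le\frac{3(\bar h+\bar v)}{\underline g}+10\Lambda\kappa\bar w .$$

In the scalar case, the restriction on the sampling period thus involves only the target's gain and not $L$.

*Proof.* Use the virtual input $y_d=x_d+2e$, of the form proposed in [1]. Let $\eta_i=y_d-y_i$, and let every component of $r_k$ equal $y_d(k)$. Put $\chi=\bar h+\bar v$. By (2),
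$$\dot e=-g_\Sigma(t)(e-\bar\eta)+h-\dot x_d,\tag{13}$$
where $g_\Sigma\in[\underline g,\bar g]$ and $\bar\eta$ is a convex combination of the $\eta_i$.

Let $\gamma\le\rho/(6C)$ be small. Below, the constants in $O(\gamma)$ depend only on $C,\Lambda,\underline g$. Take $T,K,N_0,\nu_0$ from Proposition 1, and let $N_1\ge N_0Ke^T/\gamma$. Rescale so that Proposition 1 applies and $|x_0(0)|,\bar h,\bar x,\bar v\le\gamma e^{-T}$. This preserves the bounds on $g$.

During the learning phase, parts (b) and (c) of Proposition 1 give $\frac1N\sum_i|y_i|\le2\gamma e^{-T}$. Since $\bar g\le1$, Grönwall's inequality gives $|x_0|\le4\gamma$ on $[0,T]$. Hence $e$, $\dot e$, and $y(T)-r_{T-1}$ are $O(\gamma)$ there. After time $T$, use the law in the proof of Theorem 1.

Let $H_k$ and $H_k'$ be the suprema of $\|\eta\|$ and $|\dot e|$ on $[k,k+1]$. Let $m_k=\|y(k+1)-r_k\|$. Write $\bar m=\max\{m_{k-1},m_k\}$ and $\bar H'=\max\{H'_{k-1},H'_k\}$. On each of the periods $k-1$ and $k$, the signal $y_d$ varies by at most $\bar v+2\bar H'$. For $t\in[k,k+1]$, therefore,
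$$\max_i|y_i(k)-y_d(t)|\le\bar m+2\bar v+4\bar H',$$
$$\|y(t)-y(k)\|\le\kappa\bar w+\Lambda\big(\kappa\bar w+2\bar m+\bar v+2\bar H'\big).$$
Adding these bounds and using (13) gives, for $k\ge T$,
$$H_k\le\Lambda\big(6\bar H'+3\bar m+3\bar v+2\kappa\bar w\big),\tag{14}$$
$$H_k'\le\bar g\Big(\sup_{[k,k+1]}|e|+H_k\Big)+\chi,\tag{15}$$
$$|e(t)|\le\max\Big\{|e(T)|,\ \sup_{[T,t]}\|\eta\|+\chi/\underline g\Big\}.\tag{16}$$

Suppose that $\|r_l\|\le\rho/2$ for $T\le l\le k$. By (12), $m_l=O(\gamma)$ for these $l$. Let $H=\max_{T\le l\le k}H_l$. Then (14)–(16) yield
$$H\le12\Lambda\bar gH+O(\gamma)\le H/2+O(\gamma).$$
So $H$, $e(k+1)$, and $r_{k+1}$ are $O(\gamma)$, uniformly in $k$. Also $r_T=O(\gamma)$. For small $\gamma$ the induction closes. All signals are therefore bounded, and $\limsup m_k\le\kappa\bar w$ by Lemma 2(c).

Let $H_\infty=\limsup H_k$. By (13), $\limsup|e|\le H_\infty+\chi/\underline g$. Take upper limits in (14) and (15), and use $24\Lambda\le1/\bar g\le1/\underline g$:
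$$H_\infty\le\tfrac12H_\infty+\frac{5\chi}{8\underline g}+5\Lambda\kappa\bar w .$$
The stated bound follows. ∎

### C. Necessity of Current Samples

The next result concerns the inner loop (1), with no sensors other than those allowed in Section III-B.

**Theorem 3.** Let $L\ge80$, and let $G$, $N\ge1$, $n\ge1$, and $c>0$ be arbitrary. For every delayed law and every command sequence, there is an uncoupled $f$, satisfying Assumptions 1 and 2 with $\mu=1$, such that the solution with $y(0)=0$ and $w=0$ satisfies
$$\|y(k)\|\ge70^kc\qquad\text{for all }k\ge1 .$$

*Proof.* First let $n=1$, and put $a=40$. We construct $f(Q_i)=\phi(y_i)$ with $\phi$ nondecreasing, $2a$-Lipschitz, and $|\phi(0)|\le c$. Such a field satisfies Assumption 2 with $\mu=1$. During each period, every node keeps its direction and its speed does not decrease.

At stage $k$ we have a radius $R=R_k$, a node $i$, and two such functions $\phi^\pm$ on $[-R,R]$, with three properties.

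1. Under both functions, all closed-loop trajectories stay in $[-R,R]$ up to time $k$.
2. The two closed loops coincide on $[0,k-1]$ and give the same value of $y_i(k)$.
3. $|\phi^+(y_i(k))-\phi^-(y_i(k))|\ge aR/8$.

For $k=0$, take $\phi^\pm(z)=az\pm c$ and $R_0=16c/a$.

*One node escapes.* By property 2, node $i$ uses the same input at time $k$ under both functions. By property 3, its initial speed is at least $aR/16$ under one of them. Call that function $\phi$, and extend it with slope $a$ outside $[-R,R]$.

Node $i$ leaves $[-R,R]$ within time $32/a$, and at least $8/a$ of the period remains. It then travels at least $(e^8-1)R/16>186R$ farther. Hence $X\triangleq\|y(k+1)\|\ge187R$.

Let node $j$ attain this maximum. By reflection, assume that $y_j(k+1)=X$. Its velocity at a point $z\ge R$ is $a(z-p)$ for some $p<R$. Put $\Xi=X-p\ge186R$. We claim that
$$R-p\le\Xi/25.\tag{17}$$
This is clear if $R-p\le6R$. Otherwise the velocity of node $j$ exceeds $6aR$ at $R$, and so exceeds $2aR$ throughout $[-R,R]$. The node then reaches $R$ within time $1/a$, which gives $\Xi\ge e^{a-1}(R-p)$.

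*A second function that node $j$ cannot detect.* In this paragraph and the next, $e$ is Euler's number. Let $q=\sqrt e+\sqrt{e-2}$, so that $q^2=2q\sqrt e-2$ and $q\sqrt e<4.12$. Put
$$\xi=\frac{\Xi}{q\sqrt e},\qquad z_0=p+\xi .$$
By (17), $z_0-R\ge\Xi/5$. Define a continuous function $\tilde\phi$ that equals $\phi$ up to $z_0$ and has

- slope $0$ on $[z_0,z_0+\xi/2]$,
- slope $2a$ on $[z_0+\xi/2,X]$,
- slope $a$ beyond $X$.

The functions $\phi$ and $\tilde\phi$ agree on $[-R,R]$. They therefore produce the same trajectories up to time $k$ and the same inputs at time $k$.

Under $\phi$, node $j$ travels from $z_0$ to $X$ in time $(\frac12+\ln q)/a$. Under $\tilde\phi$, it crosses the flat piece at speed $a\xi$ in time $1/(2a)$. It then accelerates to the speed $a\xi+2a(\Xi-\frac32\xi)=a\xi q^2$ at $X$, which takes time $(\ln q)/a$. The travel times are equal, so $y_j(k+1)=X$ under both functions. However,
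$$\tilde\phi(X)-\phi(X)=\sup(\tilde\phi-\phi)=a\Xi\sqrt{1-2/e}\in[0.5\,a\Xi,\ 0.52\,a\Xi].\tag{18}$$

*The other nodes.* Only nodes that pass $z_0$ are affected by the change. Suppose that one does so with time $s$ remaining. Under $\phi$, its velocity at $z\ge R$ is at least $a(z-R)$, and it ends at or before $X$. Hence
$$e^{as}\le\frac{X-R}{z_0-R}\le5 .$$
By (18), under $\tilde\phi$ it ends at most $0.52\,\Xi(e^{as}-1)\le2.08\,\Xi$ farther to the right. Since $X\le\Xi+R$, all trajectories stay in $[-4\Xi,4\Xi]$. Stage $k+1$ therefore holds with $R_{k+1}=4\Xi\ge744R_k$, node $j$, and the pair $\phi,\tilde\phi$.

*The limit.* The functions selected at successive stages extend one another on the intervals $[-R_k,R_k]$. They define a single admissible function on $\mathbb R$. Under it,
$$\|y(k+1)\|\ge187R_k\ge70^{k+1}c .$$

For $n>1$, use this construction in the first coordinate and set the other components of $f$ to zero. The other coordinates integrate the inputs. They therefore agree under $\phi$ and $\tilde\phi$ up to time $k+1$, and the argument is unchanged. ∎

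The graph hypotheses in Theorem 1(ii) cannot simply be dropped.

**Corollary 1.** Let $L\ge80$. No synchronous law keeps (1) bounded for all $F\in\mathcal F$ in either of the following cases:

(a) some degree occurs exactly once in $G$;

(b) $G$ is complete, of any size, and $\mu\le1/2$.

*Proof.* In (a), let $f$ be zero for all other degrees. The other nodes are then known integrators. A synchronous law induces a law for the exceptional node alone, to which Theorem 3 applies with $N=1$.

In (b), let $f(Q_i)=f_1(\bar y)$, where $\bar y$ is the mean state and $f_1$ is a one-node field of the kind used in Theorem 3. The deviations $y_i-\bar y$ are known integrators, and $\bar y$ is a single node driven by the mean input. So Theorem 3 applies again.

It remains to check Assumption 2 in (b). Let $\zeta=\Psi_F(y,u)-\Psi_F(y,u')$. Then $u_i-u_i'$ equals $\zeta_i$ minus a multiple, in $[0,1]$, of the first-coordinate part of the mean of $\zeta$. Hence $\|u-u'\|\le2\|\zeta\|$. ∎

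## VI. Conclusion

For homogeneous Lipschitz dynamics under a zero-order hold, deterministic learning from delayed shared data has a universal sampling limit. Learning from shared current samples has none in the two settings of Theorem 1: two scalar uncoupled nodes, or uniformly invertible coupled dynamics on a bounded-degree graph with enough nodes of each degree. In those settings, ignorance of the model costs nothing in worst-case ultimate tracking error.

The construction is not a practical controller. It pools samples across the graph, selects models from an infinite-dimensional class, and has very large constants $K'$ and $N_0$. The constant 80 has not been optimized. Open questions include the smallest team that suffices for $n\ge2$, the least transient that a team of given size must accept, and whether a graph neural network of fixed depth can realize a comparable gain.
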